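\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\algbox}[1]{\noindent\fbox{\begin{minipage}{6.3in}#1\end{minipage}}}
\newcommand{\Otil}{\tilde{O}}
\newcommand{\Rtil}{\tilde{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Exp}{\mathrm{Exp}}

\begin{document}

\title{Fully Dynamic Uniform Spanning Trees:\\ One Swap per Update in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to keep a uniformly random spanning tree of a simple graph with $n$ vertices and $m$ edges while an oblivious adversary inserts and deletes edges. By a theorem of Feder and Mihail, one edge swap per update suffices in principle, but their proof obtains the swap from a matching problem of exponential size.

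We give an explicit rule that finds the swap with $O(mn^2)$ arithmetic operations and keeps the tree exactly uniform. The rule also yields a polynomial-time monotone coupling of any two determinantal measures on a finite set whose Hermitian kernels are ordered. It reveals the edges of the current tree in a random order, biased so that what is seen has the same law before and after the update.

A second data structure changes more edges but is much faster. On a real RAM, it keeps the tree within total variation distance $1/\poly(n)$ of uniform in $\Otil(n^{3/4})$ expected amortized time, at any density. For polynomially bounded weights the time is $\Otil(n^{5/6})$. It maintains the tree together with a Gaussian free field, and its analysis rests on an inequality that bounds loop-erased random walk by effective resistance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Effective resistances, electrical flows and random spanning trees describe the same object. The probability that a uniform spanning tree contains an edge is the effective resistance of that edge, and the average of the tree path between two vertices is the electrical flow between them. These identities run through a long line of work on sampling spanning trees, which has reached nearly linear time in the static setting~\cite{Wil96,Sch18,ALOVV21}.

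Durfee, Gao, Goranci and Peng~\cite{DGGP18} showed that effective resistances in general graphs can be maintained in sublinear time per edge update. Their data structure stores random walks and repairs them after each update, so that they are distributed correctly for the new graph. They observed that this also maintains connectivity, without the dynamic trees on which earlier algorithms rely.

This suggests asking whether the spanning tree itself can be the sample that is repaired. A minimum spanning tree needs one swap per update: a deleted tree edge is replaced by an edge across the resulting cut, and an inserted edge may displace an edge of the cycle it closes. Feder and Mihail~\cite{FM92} proved that uniform spanning trees admit a coupling of the same form. Their proof checks Hall's condition on the set of all spanning trees, and gives no efficient way to choose the edge. The problem of finding a natural or explicit monotone coupling was later raised for spanning forests and for determinantal measures~\cite{BLPS01,Lyo03}; see also~\cite{MO21}.

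\paragraph*{Our results.}
We construct such a coupling for finite graphs and compute it in polynomial time. Let $\mu_G$ be the distribution on maximal spanning forests of $G$ in which the probability of a forest is proportional to the product of its edge weights. It is uniform when $G$ is unweighted. Throughout, the graph starts empty and the update sequence is fixed in advance, that is, the adversary is oblivious.

\begin{theorem}
\label{thm:swap}
There is a data structure that maintains a spanning forest $T$ of a simple graph $G$ with $n$ vertices, at most $m$ edges and positive weights, under the following operations.
\begin{itemize}
\item \textsc{Insert}$(e)$: add $e$ to $G$. Either $T$ is unchanged, or $e$ enters $T$ and at most one edge leaves.
\item \textsc{Delete}$(e)$: remove $e$ from $G$. Either $T$ is unchanged, or $e$ leaves $T$ and at most one edge enters.
\end{itemize}
Against an oblivious adversary, $T$ has law exactly $\mu_G$ after every operation. Each operation uses $O(mn^2)$ arithmetic operations and random choices. For rational weights, its expected bit complexity is polynomial.
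\end{theorem}

One swap is optimal, since a deleted tree edge that is not a bridge must be replaced. We know of no earlier polynomial-time algorithm that achieves it. The rule uses only pairwise negative correlation and the fact that all trees have the same size, so it applies well beyond graphs.

\begin{theorem}
\label{thm:dpp}
Let $0\preceq Q_1\preceq Q_2\preceq I$ be Hermitian $N\times N$ matrices. A sample of the determinantal measure with kernel $Q_2$ can be turned into an exact sample for $Q_1$ by only removing elements, and a sample for $Q_1$ into an exact sample for $Q_2$ by only adding elements. Both take $\poly(N)$ arithmetic operations, square roots and random choices.
\end{theorem}

Theorem~\ref{thm:swap} is slower than drawing a new tree. Our second data structure gives up the single swap and is faster than writing a tree down. It runs on a real RAM with exact arithmetic, square roots, logarithms and uniform random reals. The notation $\Otil$ hides factors polylogarithmic in $n$.

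\begin{theorem}
\label{thm:fast}
Fix $c>0$. On a real RAM and against an oblivious adversary, one can explicitly maintain a spanning forest of a fully dynamic $n$-vertex simple graph $G$ whose law, after every update, is within total variation distance $n^{-c}$ of $\mu_G$. After $\Otil(n)$ initialization, the expected amortized update time is $\Otil(n^{3/4})$ for unweighted graphs and $\Otil(n^{5/6})$ for weights in $[1,\poly(n)]$.
\end{theorem}

Theorems~\ref{thm:swap} and~\ref{thm:fast} use different algorithms. We do not obtain both guarantees at once.

\subsection{Related Works}

\paragraph*{Monotone couplings.}
The existence result of~\cite{FM92} was extended to determinantal measures by Lyons~\cite{Lyo03}, and to arbitrary ordered kernels by Borcea, Br\"and\'en and Liggett~\cite{BBL09}. These works prove stochastic domination and obtain a coupling by duality. The induction of Feder and Mihail conditions on an element chosen according to the event being tested. Our rule can be read as an averaged form of their induction, in which one random choice of element serves all events. Invariant couplings on infinite graphs~\cite{LT16} are a separate question, which we do not address.

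\paragraph*{Dynamic graph algorithms.}
An arbitrary or a minimum spanning forest can be maintained in polylogarithmic amortized time~\cite{HLT01}. The $\Otil(m^{4/5})$ bound of~\cite{DGGP18} for approximate effective resistances was improved in~\cite{DGGP19}, then to $n^{2/3+o(1)}$~\cite{CGHPS20}, and to $n^{o(1)}$ under insertions only~\cite{GKPZZ26}. These data structures return estimates rather than trees. Dynamic sampling has been studied for graphical models with local constraints~\cite{FVY19}. Given overestimates of the edge marginals, a nearly uniform tree can be drawn afresh in $\Otil(n)$ time~\cite{ALV22}. This is the natural baseline for Theorem~\ref{thm:fast}.

\paragraph*{Branched polymers.}
Theorem~\ref{thm:fast} borrows its mechanism from statistical physics. Brydges and Imbrie~\cite{BI03} computed the volume of the space of planar branched polymers, which does not depend on the radii of the disks. Kenyon and Winkler~\cite{KW09} turned this invariance into a sampler that grows one length at a time and breaks each new cycle at random. We use their growth rule with the distance constraints reversed and with random lengths, so that the contact tree has law $\mu_G$. The identity underlying this choice is the Gaussian case of the forest-root formula of~\cite{BI03}. Our contributions here are the use of the process for graph updates, the bound on its number of steps, and its implementation.

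\paragraph*{Organization.}
Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:overview} describes both data structures and derives Theorems~\ref{thm:swap} and~\ref{thm:fast} from their main ingredients. We analyze the coupling in Section~\ref{sec:exchange}, tree paths in Section~\ref{sec:paths}, and the second data structure in Section~\ref{sec:strings}. Section~\ref{sec:dpp} treats determinantal measures. Appendix~\ref{sec:over} maintains the resistance overestimates that we need.

\section{Preliminaries}
\label{sec:prelim}

An edge $f$ has weight $w_f>0$ and resistance $r_f=1/w_f$. For an edge set $S$ let $w(S)=\prod_{f\in S}w_f$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $\Exp(w)$ for the exponential law with rate $w$. The definitions below are for connected graphs. In general, the components are treated independently.

\paragraph*{Random spanning trees.}
Let $Z_G=\sum_T w(T)$, summed over spanning trees, so that $\mu_G(T)=w(T)/Z_G$. Let $R_G(u,v)$ be the effective resistance between $u$ and $v$, and $R_G(f)$ that between the endpoints of $f$. For fixed $u\ne v$, let $\FF$ be the set of spanning forests with exactly two trees, one containing $u$ and the other $v$. For $F\in\FF$, let $\partial F$ be the set of edges between its two trees. For a spanning tree $T$, let $\gamma_T$ be its path from $u$ to $v$.

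\begin{fact}[see {\cite[Chapter 4]{LP16}}]
\label{fact:trees}
Let $G$ be a connected weighted multigraph on $n$ vertices and let $T\sim\mu_G$.
\begin{enumerate}
\item $Z_G$ is the determinant of the Laplacian with one row and the same column removed.
\item $\Pr[f\in T]=w_fR_G(f)$, and these probabilities sum to $n-1$.
\item $\sum_{F\in\FF}w(F)=Z_G\,R_G(u,v)$.
\item Conditioning on $f\in T$ or on $f\notin T$ amounts to contracting or deleting $f$.
\item For $e\neq f$, the events $e\in T$ and $f\in T$ have nonpositive covariance.
\end{enumerate}
\end{fact}

\paragraph*{Balanced measures.}
A \emph{pinning} specifies, for some elements of a ground set, whether they belong to a random subset. Following~\cite{FM92}, a probability measure on subsets of one fixed size is \emph{balanced} if, conditioned on any pinning of positive probability, any two distinct elements have nonpositive covariance. By Fact~\ref{fact:trees}, $\mu_G$ is balanced. So is every homogeneous strongly Rayleigh measure~\cite{BBL09}.

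\paragraph*{Gaussian free field.}
For $\Phi:V\to\mathbb{C}$ and an oriented edge $f=(x,y)$, put $z_f=\Phi(x)-\Phi(y)$. We consider $\Phi$ up to an additive constant. With one vertex fixed at $0$, the complex Gaussian free field of $G$ has density
\begin{equation}
\label{eq:gff}
Z_G\,\pi^{1-n}\exp\Big(-\sum_f w_f|z_f|^2\Big).
\end{equation}
Under this law, $|\Phi(x)-\Phi(y)|^2$ is exponential with mean $R_G(x,y)$.

\paragraph*{Dynamic forests.}
We use two deterministic tools. Connectivity and a minimum spanning forest can be maintained under edge updates in $O(\log^4 n)$ amortized time~\cite{HLT01}. Top trees~\cite{AHLT05} support the following in $O(\log n)$ time: linking and cutting, adding a number to all vertices of one tree, reading the number at a vertex, and measuring a path or searching it by cumulative edge length. We also use the following consequence of known results.

\begin{lemma}
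\label{lem:over}
Consider $\poly(n)$ updates to a simple graph with weights in $[1,\poly(n)]$. One can explicitly maintain numbers $\Rtil_f\le r_f$ such that, with probability $1-n^{-C}$ for any fixed $C$, the amortized update time is $\Otil(1)$, and at all times $\Rtil_f\ge R_G(f)$ for all $f$ and $\sum_f w_f\Rtil_f=\Otil(n)$.
\end{lemma}

\section{Overview and Data Structures}
\label{sec:overview}

Suppose that a tree edge $e=(u,v)$ is deleted from an unweighted graph, leaving a forest $F\in\FF$. There are two obvious things to try.
\begin{itemize}
\item We could add a uniformly random edge of $\partial F$. This produces a tree $T$ with probability proportional to $\sum_{f\in\gamma_T}1/|\partial(T-f)|$, which in general depends on $T$.
\item We could sample the new tree edge by edge, agreeing with $F$ whenever possible. But each disagreement changes the later conditional probabilities and can cause further disagreements.
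\end{itemize}
Our first data structure repairs the second attempt, and our second repairs the first.

\paragraph*{One swap.}
An edge is a little less likely to lie in $F$ than in the new tree. We compensate by inspecting the edges of $F$ a little more eagerly than the others. Such a bias would normally leak information about the edges not inspected. It leaks nothing if membership in $F$ adds the \emph{same} amount to the selection weight of every edge, because the size of $F$ is fixed. There is enough freedom left to make the inspected edge and its status look exactly as they would for the new tree. We continue until one edge is left, and that edge is the replacement.

\begin{figure}[t]
\algbox{
$\textsc{Exchange}(S)$

\underline{Input}: a sample $S$ of $\alpha$ or of $\beta$, and which of the two it is.
\begin{enumerate}
\item Start with the empty pinning $\sigma$ on $E-e$.
\item While at least two elements of $E-e$ are unpinned:
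\begin{enumerate}
\item For each unpinned $f$, compute its marginals $a_f$ under $\alpha(\cdot\mid\sigma)$ and $b_f$ under $\beta(\cdot\mid\sigma)$. Put $c_f=(a_f+b_f)/2$ and $d_f=b_f-a_f$.
\item If some $d_f$ is zero, choose $f$ uniformly among such elements.
\item Otherwise let $y_f=b_f$ if $S$ is a sample of $\alpha$, and $y_f=a_f$ if it is a sample of $\beta$. Choose an unpinned $f$ with probability proportional to
\[
\frac{y_f(1-c_f)}{d_f}\quad\text{if }f\in S,\qquad\qquad
\frac{(1-y_f)\,c_f}{d_f}\quad\text{if }f\notin S .
\]
\item Record in $\sigma$ whether $f\in S$.
\end{enumerate}
\item Return the unpinned element.
\end{enumerate}}
\caption{The rule that chooses the element to be swapped with $e$.}
\label{fig:exchange}
\end{figure}

\begin{theorem}
\label{thm:exchange}
Let $X$ be a random subset of a finite set $E$ whose law is balanced, and let $0<\Pr[e\in X]<1$. Let $\alpha$ be the law of $X-e$ given $e\in X$, and $\beta$ the law of $X$ given $e\notin X$. Let $f=\textsc{Exchange}(S)$, as in Figure~\ref{fig:exchange}.
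\begin{enumerate}
\item If $S\sim\alpha$, then $f\notin S$ and $S+f\sim\beta$.
\item If $S\sim\beta$, then $f\in S$ and $S-f\sim\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:exchange}. It gives our first result directly.

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Let $G$ denote the graph with $e$, and $H=G-e$. If $e$ is a bridge of $G$, we add it to or remove it from $T$. Otherwise we work in the component of $e$ and apply Theorem~\ref{thm:exchange} to $\mu_G$. Here $\beta=\mu_H$.

For a deletion with $e\notin T$, the tree already has conditional law $\mu_H$. If $e\in T$, then $T-e$ has conditional law $\alpha$, and we replace $e$ by $\textsc{Exchange}(T-e)$. For an insertion we toss an independent coin with bias $w_eR_G(e)$. On heads we replace $\textsc{Exchange}(T)$ by $e$, and on tails we do nothing. By Fact~\ref{fact:trees}, the result has law $\mu_G$.

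It remains to compute the marginals. Each of $\alpha(\cdot\mid\sigma)$ and $\beta(\cdot\mid\sigma)$ is $\mu_M$ for a connected minor $M$ of $G$. Let $K$ be the inverse of the grounded Laplacian of $M$, extended by zero at the ground and indexed by the vertices of $G$. If $\chi_f$ is the signed incidence vector of $f$, the marginal of $f$ is $w_f\chi_f^\top K\chi_f$. Deleting and contracting $f$ change $K$ to
\[
K+\frac{K\chi_f\chi_f^\top K}{r_f-\chi_f^\top K\chi_f}
\qquad\text{and}\qquad
K-\frac{K\chi_f\chi_f^\top K}{\chi_f^\top K\chi_f},
\]
respectively. The denominators are nonzero, since every pinning that occurs has positive probability under both measures (Lemma~\ref{lem:round}). So each of the fewer than $m$ rounds costs $O(n^2)$. The initial inversions cost $O(mn^2)$, as the component has at most $m+1$ vertices. For rational weights, the entries of $K$ are ratios of minors of a Laplacian. All probabilities used therefore have polynomially many bits, and can be sampled exactly with fair coins in expected polynomial time.
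\end{proof}

\paragraph*{Sublinear time.}
The bias of a random replacement edge can be removed by further swaps, if we have some access to the electrical flow from $u$ to $v$. A Gaussian free field provides such access, and the tree in turn provides a cheap way to update the field. The two fit together in a mechanical model: vertices are points in the plane, edges are strings, and the taut strings form the tree.

\begin{definition}[String state]
\label{def:state}
A \emph{state} of $G$ is a triple $(T,\Phi,\ell)$ consisting of a spanning tree, a field $\Phi:V\to\mathbb{C}$, and lengths $\ell_f\ge|z_f|$ with equality for $f\in T$. The \emph{slack} of $f$ is $\ell_f-|z_f|$. Under the law $\nu_G$, the tree $T\sim\mu_G$ and the Gaussian free field $\Phi$ are independent, and given both, the variables $\ell_f^2-|z_f|^2$ for $f\notin T$ are independent with laws $\Exp(w_f)$.
\end{definition}

We delete $e=(u,v)$ by lengthening its string until it goes slack, and insert it by shortening the string to a random length. Write $H=G-e$ and $z=\Phi(u)-\Phi(v)$. From now on $\FF$, $\partial F$ and $\gamma_T$ refer to $H$. Given $F\in\FF$, to \emph{move outwards} or \emph{inwards} is to translate the tree of $F$ that contains $u$ parallel to $z$, so that $|z|$ increases or decreases. Orient $\gamma_T$ from $u$ to $v$, and put
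\[
J_f=\mathrm{Re}(z_f/z)\quad(f\in\gamma_T),\qquad J^{\pm}=\sum_{f\in\gamma_T}J_f^{\pm}.
\]
Since the $z_f$ sum to $z$ along the path,
\begin{equation}
\label{eq:balance}
J^+=1+J^- .
\end{equation}
Figure~\ref{fig:strings} gives the updates. We call each execution of a step marked $(\ast)$ a \emph{pivot}.

\begin{figure}[t]
\algbox{
$\textsc{Delete}(e)$
\begin{enumerate}
\item If $e\notin T$ or $e$ is a bridge, discard $e$ and stop. Otherwise set $F=T-e$, discard $e$, and repeat:
\begin{enumerate}
\item Move outwards until some $f\in\partial F$ is about to exceed its length. Set $T=F+f$.
\item $(\ast)$ Either stop, with probability $1/J^+$, or set $F=T-g$, where each $g\in\gamma_T$ has probability $J_g^-/J^+$.
\end{enumerate}
\end{enumerate}
$\textsc{Insert}(e)$
\begin{enumerate}
\item Draw $\ell_e^2\sim\Exp(w_e)$.
\item If $e$ joins two components, translate one so that $z$ is uniform on the circle of radius $\ell_e$, add $e$ to $T$, and stop.
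\item If $|z|\le\ell_e$, stop. Otherwise repeat:
\begin{enumerate}
\item $(\ast)$ Set $F=T-f$, where each $f\in\gamma_T$ has probability $J_f^+/J^+$.
\item Move inwards. If $|z|$ reaches $\ell_e$, set $T=F+e$ and stop. If first some $g\in\partial F$ is about to exceed its length, set $T=F+g$.
\end{enumerate}
\end{enumerate}}
\caption{Updates to a string state. The lengths of edges other than $e$ never change.}
\label{fig:strings}
\end{figure}

\begin{lemma}
\label{lem:exact}
Almost surely the procedures of Figure~\ref{fig:strings} terminate. \textsc{Delete} turns a sample of $\nu_G$ into a sample of $\nu_H$, and \textsc{Insert} turns a sample of $\nu_H$ into a sample of $\nu_G$.
\end{lemma}

The number of pivots is governed by the length of $\gamma_T$, which is a loop-erased random walk~\cite{Pem91}. The following inequality plays the role that the bound of Barnes and Feige~\cite{BF96} plays in~\cite{DGGP18}. For recent lower bounds on the lengths of such paths, see~\cite{Cai26}.

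\begin{theorem}
\label{thm:path}
Let $H$ be a connected weighted multigraph, let $u\ne v$, and let $q_f=\Pr_{T\sim\mu_H}[f\in\gamma_T]$. Then
\[
\sum_f r_f\,q_f^4\le R_H(u,v).
\]
In particular, by H\"older's inequality, $\E|\gamma_T|\le m^{3/4}R_H(u,v)^{1/4}$ if $H$ is unweighted with $m$ edges.
\end{theorem}

Finally, we must find the next string to become taut without scanning the cut. We do so by inspecting each string at a rate inversely proportional to its slack.

\begin{lemma}
\label{lem:simulate}
Fix $c'>0$. Any fixed sequence of $k\le2n^2$ updates to an initially empty simple graph can be simulated on a real RAM so that the simulation follows Figure~\ref{fig:strings} until a \emph{failure} occurs. The probability of a failure within the first $n^{c'}$ steps is at most $n^{-c'}$. The expected time spent before any failure is $\Otil(n+kn^{3/4})$ for unweighted graphs and $\Otil(n+kn^{5/6})$ for weights in $[1,\poly(n)]$.
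\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We may assume that $n$ is large. Divide the updates into phases of length $n^2$. Each phase starts from the empty graph and first inserts the current edges, so it has at most $2n^2$ updates. The extra insertions are charged to the previous phase. Apply Lemma~\ref{lem:simulate} with $c'=c+4$. If a phase exceeds $n^{c'}$ steps or meets an undefined operation, we maintain an arbitrary spanning forest for the rest of it.

Failures then add $O(1)$ to the expected time of a phase. By Markov's inequality, the step limit is reached without a failure with probability at most $n^{-c-1}$. So with probability at least $1-n^{-c}$ the whole phase agrees with Figure~\ref{fig:strings}, whose state has law $\nu_G$ after every update by Lemma~\ref{lem:exact}.
\end{proof}

The field is useful in its own right. Averaging $|\Phi(s)-\Phi(t)|^2$ over $O(\epsilon^{-2}\log n)$ independent copies of this data structure gives a $(1\pm\epsilon)$-approximation of $R_G(s,t)$ with high probability, in query time $\Otil(\epsilon^{-2})$.

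\paragraph*{Future directions.}
(1) Can one swap per update be found in sublinear, or even polylogarithmic, time? (2) Does Theorem~\ref{thm:path} hold with $q_f^3$ in place of $q_f^4$? (3) We have not analyzed the string process in finite precision. Does Theorem~\ref{thm:fast} hold on a word RAM?

\section{The Exchange Coupling}
\label{sec:exchange}

In this section we prove Theorem~\ref{thm:exchange}. Call a pinning of $E-e$ \emph{common} if it has positive probability under both $\alpha$ and $\beta$. For a common pinning $\sigma$,
\begin{equation}
\label{eq:d}
d_f\ge0\quad\text{for every unpinned }f,\qquad\qquad \sum_{f\text{ unpinned}}d_f=1.
\end{equation}
The inequality says that $e$ and $f$ have nonpositive covariance given $\sigma$. The equality holds because samples of $\beta$ have one more element than samples of $\alpha$. Write $S_f=1$ if $f\in S$ and $S_f=0$ otherwise.

\begin{lemma}
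\label{lem:round}
Let $\sigma$ be common, with at least two unpinned elements. Run one round of \textsc{Exchange} on $S\sim\alpha(\cdot\mid\sigma)$, and separately on $S\sim\beta(\cdot\mid\sigma)$.
\begin{enumerate}
\item The recorded pair $(f,S_f)$ has the same law in both runs. In particular, the extended pinning $\sigma'$ is common.
\item Given the recorded pair, $S$ has law $\alpha(\cdot\mid\sigma')$ in the first run and $\beta(\cdot\mid\sigma')$ in the second.
\end{enumerate}
\end{lemma}

\begin{proof}
If some $d_f$ is zero, the choice of $f$ is independent of $S$, and $S_f=1$ with probability $a_f=b_f$ in both runs. Both claims follow.

Otherwise, \eqref{eq:d} gives $0<d_f<1$ for every unpinned $f$, and hence $0<c_f<1$. Let $h(f,1)$ and $h(f,0)$ be the weights in step 2(c) for $f\in S$ and $f\notin S$. Then
\[
h(f,1)-h(f,0)=\frac{y_f-c_f}{d_f}=
\begin{cases}
+1/2&\text{in the first run,}\\
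-1/2&\text{in the second run.}
\end{cases}
\]
In each run the number of unpinned elements of $S$ is fixed. Hence the total weight $\sum_f h(f,S_f)$ is a constant $W$ that does not depend on $S$.

Next, in both runs,
\[
\Pr[S_f=1]\,h(f,1)=\frac{a_fb_f(1-c_f)}{d_f},\qquad
\Pr[S_f=0]\,h(f,0)=\frac{(1-a_f)(1-b_f)\,c_f}{d_f}.
\]
The sum of these quantities over $f$ is the expected total weight, which is $W$. So $W$ is the same in both runs. It is positive, since both quantities vanish only if $a_f=0$ and $b_f=1$, whereas $d_f<1$. Dividing them by $W$ gives the probabilities of recording $(f,1)$ and $(f,0)$. This proves the first claim.

Given $S$, the pair $(f,x)$ is recorded with probability $\mathbf{1}[S_f=x]\,h(f,x)/W$. This depends on $S$ only through the indicator, so Bayes' rule gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
The empty pinning is common. By Lemma~\ref{lem:round} and induction, the sequence of recorded pairs has the same law for $S\sim\alpha$ and for $S\sim\beta$, and the final pinning is common. Let $f$ be the last unpinned element, and let $A$ be the set of elements pinned as present. By \eqref{eq:d}, $d_f=1$, so $a_f=0$ and $b_f=1$. Thus $S=A$ in the first run and $S=A+f$ in the second. The pair $(A,f)$ has the same law in both runs, so in each of them $A\sim\alpha$ and $A+f\sim\beta$.
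\end{proof}

\section{Properties of Tree Paths}
\label{sec:paths}

In this section we prove Theorem~\ref{thm:path}. Write $R=R_H(u,v)$ and $p_f=\Pr[f\in T]$, and let
\[
\Delta(H)=\sum_f r_fq_f^4-R .
\]
Our tool is to discard non-tree edges at random. Reductions of this kind are standard in sampling~\cite{ALV22}, and their effect on resistances is used in~\cite{LS18}.

\begin{lemma}
\label{lem:thin}
Let $t_f\in(0,1]$ and $s_f=p_f+t_f(1-p_f)$. Sample $T\sim\mu_H$, keep the edges of $T$, and keep every other edge $f$ independently with probability $t_f$. Let $H'$ be the graph of kept edges, with resistances $t_fr_f$. Then
\[
\sum_f\frac{t_f}{s_f^3}\,r_fq_f^4-R\le\E\,\Delta(H').
\]
\end{lemma}

\begin{proof}
Let $w'_f=w_f/t_f$, and let $P$ be the product measure that keeps every edge $f$ with probability $t_f$. A pair $T\subseteq H'$ occurs with probability $P(H')\,w'(T)/Z_H$. So $H'$ has probability $P(H')Z_{H'}/Z_H$, and given $H'$ the tree has law $\mu_{H'}$. By Fact~\ref{fact:trees},
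\[
\E\,R_{H'}(u,v)\le\frac1{Z_H}\sum_{H'}P(H')\sum_{F\in\FF,\,F\subseteq H'}w'(F)=\frac1{Z_H}\sum_{F\in\FF}w(F)=R .
\]
Let $q'_f=\Pr[f\in\gamma_T\mid H']$. It has mean $q_f$ and vanishes unless $f$ is kept, which has probability $s_f$. Jensen's inequality gives $\E(q'_f)^4\ge q_f^4/s_f^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Suppose that $\Delta(H)>0$, and choose such an $H$ with the fewest edges, say $m$ edges and $n$ vertices. Each of the following operations preserves $\Delta$, so none of them applies.
\begin{itemize}
\item Removing a loop, or a vertex of degree one other than $u,v$.
\item Replacing the two edges at a vertex of degree two other than $u,v$ by one edge with the sum of their resistances. This preserves $R$ and the law of the path.
\item Contracting the only edge $f$ at $u$ or at $v$. Here $q_f=1$, so both terms of $\Delta$ drop by $r_f$. (If $f$ joins $u$ to $v$, then $\Delta(H)=0$.)
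\end{itemize}
Hence $2m\ge3(n-2)+4$. For \emph{any} positive resistances on this graph, some edge $g$ therefore has
\[
p_g\le\frac{n-1}{m}\le\frac23-\frac1{3m}.
\]
Put $x=1/(3m)$ and $t=1-x$. Apply Lemma~\ref{lem:thin} with $t_g=t$, and $t_f=1$ for $f\ne g$. Then $s_g=1-(1-p_g)x$, so
\[
s_g^3\le1-3(1-p_g)x+3x^2\le1-(1+3x)x+3x^2=t .
\]
Let $H_1$ be $H$ with $r_g$ multiplied by $t$. The graph $H'$ is $H_1$ with probability $s_g$ and $H-g$ otherwise. By minimality $\Delta(H-g)\le0$, so
\[
0<\Delta(H)\le s_g\Delta(H_1)\le t^{1/3}\Delta(H_1).
\]
We can repeat this step on $H_1$, which has the same underlying graph. This gives graphs $H_j$ with $\Delta(H_j)\ge t^{-j/3}\Delta(H)\to\infty$. But $\Delta(H_j)$ is at most the sum of the resistances in $H_j$, which only decreases. This is a contradiction.
\end{proof}

A second use of Lemma~\ref{lem:thin} removes the dependence on the number of edges.

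\begin{corollary}
\label{cor:path}
Let $H$ be loopless, let $R_H(f)\le\Rtil_f\le r_f$, and let $N=\sum_fw_f\Rtil_f$. Then
\[
\sum_fq_f\Rtil_f^{1/4}\le(8R)^{1/4}N^{3/4}
\qquad\text{and}\qquad
\sum_fq_f\Rtil_f^{1/2}\le(2R)^{1/2}N^{5/6}.
\]
\end{corollary}

\begin{proof}
Take $t_f=w_f\Rtil_f\in[p_f,1]$, so that $s_f\le2t_f$. Lemma~\ref{lem:thin} and Theorem~\ref{thm:path} give $\sum_f\Rtil_fq_f^4/t_f^3\le8R$. The first bound follows by H\"older's inequality.

The map $T\mapsto T-f$ is a bijection from trees with $f\in\gamma_T$ to forests $F\in\FF$ with $f\in\partial F$. Hence
\begin{equation}
\label{eq:cut}
\frac{q_f}{w_f}=\sum_{F\in\FF:\,f\in\partial F}\frac{w(F)}{Z_H}\le R .
\end{equation}
Therefore
\[
q_f\Rtil_f^{1/2}=\big(\Rtil_fq_f^4/t_f^3\big)^{1/6}(q_f/w_f)^{1/3}\,t_f^{5/6}\le R^{1/3}\big(\Rtil_fq_f^4/t_f^3\big)^{1/6}t_f^{5/6},
\]
and H\"older's inequality gives the second bound.
\end{proof}

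\section{Dynamic String States}
\label{sec:strings}

In this section we prove Lemmas~\ref{lem:exact} and~\ref{lem:simulate}. If $e$ is a bridge of $G$, then by \eqref{eq:gff} a sample of $\nu_G$ consists of independent states on the two sides and an independent rotation-invariant $z$ with $|z|^2\sim\Exp(w_e)$. So bridges are handled correctly. Since other components are untouched, we assume from now on that $H$ is connected.

Let $S$ be a spanning tree of $H$ or a member of $\FF$. Take the Gaussian free field of $H$, set $\ell_f=|z_f|$ on $S$, and draw the other lengths as in Definition~\ref{def:state}. Let $\omega_S$ be the resulting law multiplied by $w(S)/Z_H$. Thus $\nu_H=\sum_T\omega_T$. By \eqref{eq:gff}, in the coordinates $\Phi$ and $(\ell_f^2)_{f\notin S}$, the measure $\omega_S$ has density
\begin{equation}
\label{eq:density}
\rho=\pi^{1-n}\prod_{f\in H}w_f\exp(-w_f\ell_f^2)
\end{equation}
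on the region where all slacks are nonnegative. This density depends only on the lengths, so neither moves nor pivots change it.

For $F\in\FF$, the field is determined by $(z_g)_{g\in F}$ and $z$, and this change of variables has Jacobian one. Write $z=\sqrt{\tau}\exp(i\theta)$, so that the area element is $\frac12\,d\theta\,d\tau$. A move changes only $\tau$. Fix $F$ and all the other coordinates. Each $|z_f|^2$ with $f\in\partial F$ is a strictly convex quadratic in $|z|$, and $\partial F\ne\emptyset$. So the values of $\tau>0$ at which all edges outside $F$ have positive slack form a bounded interval $(\tau^-,\tau^+)$. When it is nonempty, we call this choice of $F$ and the other coordinates a \emph{segment}. Let $\lambda$ be the measure on segments with density $\rho/2$. Then
\begin{equation}
\label{eq:segments}
\sum_{F\in\FF}\omega_F=\lambda\otimes d\tau\quad\text{on }\{\tau^-<\tau<\tau^+\}.
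\end{equation}
At $\tau^+$ an edge $f\in\partial F$ has zero slack, and for almost every segment only one does. The state of $H$ with tree $F+f$, together with the edge $f$, is the \emph{outer end} of the segment. If $\tau^->0$, the \emph{inner end} is defined in the same way.

\begin{lemma}
\label{lem:ends}
Up to null sets, taking outer ends is a bijection from segments to pairs consisting of a state of $H$ and an edge $f\in\gamma_T$ with $J_f>0$. It carries $\lambda$ to $J_f^+\nu_H$. Likewise, taking inner ends is a bijection from segments with $\tau^->0$ to pairs with $J_f<0$, and carries $\lambda$ to $J_f^-\nu_H$. The measure $\lambda$ is finite.
\end{lemma}

\begin{proof}
For $f\in\partial F$, oriented away from the tree of $u$, the difference $z_f-z$ is constant during a move. Hence
\[
\frac{\partial|z_f|^2}{\partial\tau}=\frac{\mathrm{Re}(z_f\bar z)}{\tau}=J_f .
\]
So a state with tree $F+f$, with $J_f\ne0$ and with positive slack off the tree, is an end of exactly one segment with forest $F$. It is the outer end if $J_f>0$ and the inner end if $J_f<0$. Conversely, $J_f\neq0$ at an end, by convexity. The coordinates of the state and of the segment differ only in that $\tau$ is replaced by $\ell_f^2=|z_f|^2$. This substitution has Jacobian $|J_f|$, and both densities are $\rho/2$.

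The total mass of $\lambda$ is thus $\E J^+\le\sum_f\E(|z_f|/|z|)$. This is finite by H\"older's inequality, because $1/|z|\in L^{3/2}$.
\end{proof}

Now apply \eqref{eq:density} to $G$. The density of $\nu_G$ is $\rho\cdot w_e\exp(-w_et)$, where $t=\ell_e^2$. If $e\notin T$ then $t$ is a coordinate and $\tau<t$, while if $e\in T$ then $t=\tau$. Consequently
\begin{equation}
\label{eq:slice}
\nu_G=\int_0^\infty w_e\exp(-w_et)\,\nu^t\,dt,\qquad
\nu^t=\nu_H|_{\tau<t}+\lambda|_{\tau^-<t<\tau^+},
\end{equation}
where a segment stands for its position at $\tau=t$, with tree $F+e$. By Lemma~\ref{lem:ends} and \eqref{eq:balance}, the second term has mass
\[
\lambda(\tau^+>t)-\lambda(\tau^->t)=\int_{\tau>t}(J^+-J^-)\,d\nu_H=\nu_H(\tau>t).
\]
So $\nu^t$ is a probability measure. Under $\nu_G$ we therefore have $t\sim\Exp(w_e)$, and $\nu^t$ is the conditional law given $t$. In the next two subsections we fix $t$. The \emph{intensity} of a random sequence of states or segments assigns to each set the expected number of terms that lie in it.

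\subsection{Deletions}

Start from $\nu^t$. The part $\nu_H|_{\tau<t}$ is left unchanged. Otherwise the procedure follows a sequence of segments. We claim that, for every $j$, the first $j$ of them have intensity at most $\lambda|_{\tau^+>t}$.

The first segment has intensity $\lambda|_{\tau^-<t<\tau^+}$. Suppose that the claim holds for $j$. By Lemma~\ref{lem:ends}, the states at the first $j$ pivots have intensity at most $J^+\nu_H|_{\tau>t}$. A pivot releases $g$ with probability $J_g^-/J^+$, so the resulting pairs have intensity at most $J_g^-\nu_H|_{\tau>t}$. These are the inner ends of segments $2,\dots,j+1$, which thus have intensity at most $\lambda|_{\tau^->t}$. Adding the first segment proves the claim for $j+1$.

Since $\lambda$ is finite, the procedure stops almost surely. A pivot stops with probability $1/J^+$, so the law of the output is at most $\nu_H|_{\tau<t}+\nu_H|_{\tau>t}=\nu_H$. Both are probability measures, so they are equal.

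\subsection{Insertions}

Start from $\nu_H$. Again the part $\nu_H|_{\tau<t}$ is left unchanged. We claim that the states at the first $j$ pivots have intensity at most $J^+\nu_H|_{\tau>t}$.

The first has intensity $\nu_H|_{\tau>t}$, and $J^+\ge1$. If the claim holds for $j$, then by Lemma~\ref{lem:ends} the first $j$ segments have intensity at most $\lambda|_{\tau^+>t}$. Those with $\tau^->t$ lead to further pivots, whose states have intensity at most $J^-\nu_H|_{\tau>t}$. Adding the first pivot and using \eqref{eq:balance} proves the claim for $j+1$.

So the procedure stops almost surely, on a segment with $\tau^-<t<\tau^+$. The law of the output is at most $\nu^t$, and hence equal to it. Averaging over $t$ as in \eqref{eq:slice} completes the proof of Lemma~\ref{lem:exact}.

\subsection{Running Time Analysis}

In both procedures the states at pivots have intensity at most $J^+\nu_H|_{\tau>t}$, the segments have intensity at most $\lambda$, and all movement occurs at $\tau>t$. Define
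\[
\eta=\frac{1-\exp(-w_e|z|^2)}{|z|},\qquad\qquad\Gamma=\sum_{f\in\gamma_T}|z_f|\ \ge\ |z|J^+ .
\]
Average over $t\sim\Exp(w_e)$, and use \eqref{eq:segments} and $d|z|=d\tau/(2|z|)$. This gives two bounds for each update.
\begin{itemize}
\item[(P)] The states at pivots have intensity at most $\eta|z|J^+\nu_H\le\eta\Gamma\,\nu_H$.
\item[(M)] The expected distance moved within any set of configurations is at most its measure under $\frac{\eta}{2}\sum_{F\in\FF}\omega_F$.
\end{itemize}
Let $\Rtil_f$ be overestimates for $H$, with $N=\sum_fw_f\Rtil_f$, and put
\[
B=\|\eta\|_{3/2}\sum_fq_f\Rtil_f^{1/2},
\]
where norms and expectations refer to $\nu_H$. We always have $\eta\le1/|z|$, so $\|\eta\|_{3/2}=O(R^{-1/2})$. In the unweighted case $\eta\le\min(|z|,1/|z|)\le|z|^{-1/2}$, so $\|\eta\|_{3/2}=O(R^{-1/4})$, and also $\Rtil_f^{1/2}\le\Rtil_f^{1/4}$. By Corollary~\ref{cor:path},
\begin{equation}
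\label{eq:B}
B=O(N^{5/6})\ \text{ in general,}\qquad B=O(N^{3/4})\ \text{ for unweighted graphs.}
\end{equation}
Since $T$ and $\Phi$ are independent, the expected number of pivots is at most
\begin{equation}
\label{eq:pivots}
\E[\eta\Gamma]=\sum_fq_f\,\E\big[\eta|z_f|\big]\le\|\eta\|_{3/2}\sum_fq_f\|z_f\|_3=O(B).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
We keep the current forest, its lengths and $\Phi$ in top trees, and detect bridges by dynamic connectivity. We update the overestimates of Lemma~\ref{lem:over} before processing a deletion and after processing an insertion, so that during the procedure they refer to $H$. They depend only on the updates and on their own random bits, on which we condition. If their guarantees do not hold, we declare a failure at the outset. Thus $N=\Otil(n)$. Let $\Lambda=C\log n$ and $\delta=n^{-C}$ for a large constant $C$.

\emph{Keys.} Let $D_f=(\Lambda\Rtil_f)^{1/2}$. An edge of $H$ outside the current forest is \emph{active} if $\ell_f\le D_f$. The other non-forest edges are ignored. To \emph{inspect} an active edge is to set its key $k_f$ to the maximum of $\delta$ and its current slack. An edge is inspected whenever it becomes active, and it is \emph{critical} if $k_f=\delta$.

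We maintain a minimum spanning forest of the graph formed by the current forest, with key $0$, and the active edges. During a move it consists of the current forest and the active edge of $\partial F$ with the least key, if there is one. By repeatedly deleting that edge and afterwards reinserting the deleted edges, we can list the $j$ active edges of $\partial F$ with key at most any given $x$ in amortized time $\Otil(1+j)$.

\emph{Probes.} Probes arrive as a Poisson process in the distance moved and a threshold $x>0$, with density $\Lambda/x^2$. A probe inspects all active edges of $\partial F$ with key at most $x$. Thus $f$ is inspected at rate $\Lambda/k_f$ while it lies in $\partial F$. We generate only the probes that inspect something. If $k_{\min}$ is the least key in the cut, the next one arrives after distance $\Exp(\Lambda/k_{\min})$ and has threshold $k_{\min}/U$, with $U$ uniform on $[0,1]$.

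At the start of each move we list the critical edges of $\partial F$. For each of them, and for each edge that becomes critical during the move, we solve a quadratic equation to find where it would exceed its length. The move ends at the first such point, or at $|z|=\ell_e$ in an insertion.

\emph{Failures.} We declare a failure if (i) an ignored edge ends a move of the exact process, or (ii) an active edge $f$ spends distance $k_f/2$ in the cut without being inspected. Slack changes at rate at most one, and only for edges in the cut. So before a failure, every active edge that is not critical has positive slack, and the simulation is exact. Moreover, every active edge satisfies
\begin{equation}
\label{eq:key}
k_f\ge\tfrac23\max(\delta,\ \ell_f-|z_f|).
\end{equation}

Event (i) produces a pivot at which $|z_f|>D_f$ for some $f$. Under $\nu_H$ this has probability at most $n^2\exp(-\Lambda)$. We have $\eta\le\sqrt{w_e}$ and $\E\Gamma^2\le n^2$. By (P) and Cauchy--Schwarz, (i) has probability at most $\poly(n)\exp(-\Lambda/2)$ per update. Each inspection is followed by (ii) for that edge with probability at most $\exp(-\Lambda/2)$. For large $C$, a union bound gives the stated failure probability.

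\emph{Time.} The changes of $\Rtil$ cost $\Otil(1)$ amortized time per update. Each pivot costs $\Otil(1)$ amortized time, apart from three items.

The first is the random choice in a pivot, which we make by rejection. We propose $f\in\gamma_T$ with probability $|z_f|/(\Gamma+|z|)$, and otherwise propose to stop. In a deletion we accept $f$ with probability $J_f^-|z|/|z_f|$ and always accept stopping. In an insertion we accept $f$ with probability $J_f^+|z|/|z_f|$ and never accept stopping. By \eqref{eq:balance}, a trial succeeds with probability $|z|J^+/(\Gamma+|z|)\ge|z|J^+/(2\Gamma)$ in both cases. By (P), the expected number of trials in an update is at most $2\,\E[\eta\Gamma]=O(B)$.

The second is listing critical edges. Given the forest and the field, the length of a non-forest edge $f$ has density at most $2w_fD_f$ on $[|z_f|,D_f]$. So the expected number of active edges with slack at most $2\delta$ is at most $4\delta\sum_fw_fD_f\le1$. This applies to the initial state of a deletion. It also applies under the measure in (P), whose density with respect to $\nu_H$ depends only on $T$ and $\Phi$. By \eqref{eq:key}, these edges include all critical ones other than the edge just released. The expected number listed is therefore $O(1+B)$.

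The third is the probes. By the same bound on the density,
\[
\E\left[\frac{\mathbf{1}[\ell_f\le D_f]}{\max(\delta,\ \ell_f-|z_f|)}\ \middle|\ \Phi\right]=O(w_fD_f\log n).
\]
By \eqref{eq:key}, (M) and \eqref{eq:cut}, the expected number of inspections made by probes is at most
\[
O(\Lambda\log n)\cdot\E[\eta]\sum_fw_fD_f\sum_{F:\,f\in\partial F}\frac{w(F)}{Z_H}
=O(\Lambda\log n)\cdot\E[\eta]\sum_fq_fD_f=\Otil(B).
\]
Together with \eqref{eq:pivots}, an update takes expected amortized time $\Otil(1+B)$. Now \eqref{eq:B} completes the proof.
\end{proof}

\section{Monotone Couplings of Determinantal Measures}
\label{sec:dpp}

The determinantal measure with kernel $Q$ is the law of the random set $X$ with $\Pr[A\subseteq X]=\det Q_{A,A}$ for all $A$. We use three standard facts~\cite{Lyo03}. If $Q=U^*U$ and $U$ has $j$ orthonormal rows, then $|X|=j$, and $\Pr[X=A]$ is the squared modulus of the minor of $U$ on the columns $A$. Such a measure is balanced. Finally, the probability of any pinning is a determinant up to sign, so conditional marginals can be computed in polynomial time. The reduction below to nested projections is the dilation argument used in~\cite{LT16}.

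\begin{proof}[Proof of Theorem~\ref{thm:dpp}]
Compute Cholesky factorizations $Q_1=C_1^*C_1$, $Q_2-Q_1=C_2^*C_2$ and $I-Q_2=C_3^*C_3$ with $N\times N$ factors. Stacking $C_1,C_2,C_3$ gives a $3N\times N$ matrix with orthonormal columns. Append columns to obtain a unitary matrix. Let $U_j$ consist of its first $j$ rows, and let $P_j$ be the determinantal measure on $\{1,\dots,3N\}$ with kernel $U_j^*U_j$. The restrictions of $P_N$ and $P_{2N}$ to $\{1,\dots,N\}$ have kernels $Q_1$ and $Q_2$.

Let $\psi$ be row $j+1$ of the unitary matrix. The matrix
\[
\begin{pmatrix}U_j&0\\ \psi/\sqrt2&1/\sqrt2\end{pmatrix}
\]
has orthonormal rows, so it defines a balanced measure. Call its last column $e$. Its maximal minors that use $e$ are those of $U_j$ divided by $\sqrt2$, and the others are those of $U_{j+1}$ divided by $\sqrt2$. In the notation of Theorem~\ref{thm:exchange}, we thus have $\alpha=P_j$ and $\beta=P_{j+1}$. So \textsc{Exchange} passes between $P_j$ and $P_{j+1}$ by adding or removing one element.

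Given a sample for $Q_2$, extend it to a sample of $P_{2N}$ by drawing the remaining coordinates one at a time from their conditional laws. Remove $N$ elements by \textsc{Exchange} to reach $P_N$, and restrict to $\{1,\dots,N\}$. The other direction is symmetric.
\end{proof}

\appendix

\section{Resistance Overestimates from Expander Decompositions}
\label{sec:over}

We use the dynamic expander decomposition of~\cite[Section 4.1]{BBG22}, which builds on~\cite{SW19}. For some $\phi=1/\poly(\log n)$, with high probability and in $\Otil(1)$ amortized time, it explicitly maintains a partition of the edges of an unweighted graph into pieces $X$ of conductance at least $\phi$, with $\sum_X|V(X)|=\Otil(n)$. Once created, a piece only loses edges.

\begin{proof}[Proof of Lemma~\ref{lem:over}]
Maintain such a partition for each of the $O(\log n)$ weight classes $[2^i,2^{i+1})$. Let $f=(x,y)$ lie in a piece $X$ of class $i$, and let $\hat d_x$ and $\hat d_y$ be the degrees of its endpoints in $X$, rounded down to powers of two. Set
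\[
\Rtil_f=\min\Big\{r_f,\ 2^{1-i}\phi^{-2}\big(1/\hat d_x+1/\hat d_y\big)\Big\}.
\]
By Cheeger's inequality, the normalized Laplacian of $X$ has spectral gap at least $\phi^2/2$. With Rayleigh monotonicity, this gives $\Rtil_f\ge R_G(f)$. The edges of $X$ contribute $O(\phi^{-2}|V(X)|)$ to $\sum_fw_f\Rtil_f$, so the sum is $\Otil(n)$. Degrees in a piece only decrease, so $\Rtil_f$ changes $O(\log n)$ times while $f$ stays in one piece. We charge these changes to the creation of the piece.
\end{proof}

\end{document}
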